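# Correctly rounded complex Jacobi rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines, up to a constant factor, how many bits of a complex Jacobi rotation have to be known for its elements to be rounded correctly. Binary arithmetic of precision $p\ge3$ is assumed, with rounding to nearest and without underflow or overflow. The real and imaginary parts of the elements are never rounding ties, and relative errors below $2^{-106p-117}$ always suffice, however far apart the exponents of the input are. Explicit matrices need $7p-O(1)$ bits. For one single precision matrix, even the correctly rounded quadruple precision rotation rounds to a wrong value. Such a bound is special to order two. Unit eigenvectors for simple eigenvalues of real symmetric matrices of orders three and four have no ties, but admit no relative bound in terms of $p$ alone. Ties occur from order five in the real case, and from order three in the complex case.

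## 1. Introduction

The Jacobi rotation $U$ of a Hermitian matrix $A$ of order two makes $U^*AU$ diagonal, and is written as

$$
A=\begin{bmatrix}a_{11}&\overline{a_{21}}\\ a_{21}&a_{22}\end{bmatrix},\qquad
U=\begin{bmatrix}c&-X+\mathrm iY\\ X+\mathrm iY&c\end{bmatrix},\qquad
c=\cos\varphi,\quad X+\mathrm iY=\mathrm e^{\mathrm i\alpha}\sin\varphi, \tag{1}
$$

where $\alpha=\arg a_{21}$ and $|\varphi|\le\pi/4$. Take $U=I$ if $a_{21}=0$, and otherwise $\varphi=\pi/4$ if $a_{11}=a_{22}$.

Novaković's routine `xJAEV2` [13] builds $U$ from the correctly rounded hypotenuse and reciprocal square root. In the standard datatypes, barring inexact underflow, its relative errors in $c$, $X$, and $Y$ are below 20 unit roundoffs [13, Theorem 1]. The question considered here is whether the rotation itself comes out correctly rounded when such a routine is run in a higher precision *fixed in advance*, and how high that precision has to be.

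Say that $M2^e$, with $M,e\in\mathbb Z$, is *dyadic*, and that it *has at most $L$ bits* if $|M|<2^L$. For $p\ge3$, let $\mathcal F_p$ be the set of numbers with at most $p$ bits, and let $\varepsilon=2^{-p}$. The exponents are unrestricted. Unlike in [13], the implied bit is counted, so $p=24,53,113$ for single, double, and quadruple precision. A *floating-point matrix* has the real and imaginary parts of its elements in $\mathcal F_p$. Rounding is to nearest, with ties to even. The ties, or *midpoints*, are the numbers $M2^e$ with $M$ odd and $2^p<|M|<2^{p+1}$.

For the eigenvalues the answer is negative. If $a_{11}=a_{22}=1$ and $a_{21}=\varepsilon+\mathrm i\delta$, the eigenvalue $1+\sqrt{\varepsilon^2+\delta^2}$ approaches the midpoint $1+\varepsilon$ as $\delta\to0$. For the rotation, define the *hardness to round* as

$$
H(p)=\sup\,\bigl(-\log_2|m/u-1|\bigr),
$$

over all floating-point $A$, all non-zero $u\in\{c,X,Y\}$, and all midpoints $m$. Any approximation of $u$ with a relative error below $2^{-H(p)}$ rounds to the same value as $u$. Theorems 2 and 3 show that $H(p)$ is finite, and that

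$$
7p-114<H(p)\le106p+117\qquad(p\ge24). \tag{2}
$$

For odd $p\ge9$ the lower bound is $7p-19$. Theorems 1, 4, and 5 determine the orders for which unit eigenvectors of simple eigenvalues avoid ties, and show that a bound like (2) fails beyond order two.

Correct rounding of compensated Givens rotations has been observed experimentally, but not proven, by Borges [1]. The closest work on ties is by Jeannerod, Louvet, Muller, and Panhaleux [7], who decide their existence for several algebraic functions, including $x/\sqrt{x^2+y^2}$. Their method of comparing odd parts is used in the proof of Theorem 2. For the basic arithmetic operations, about $2p$ bits make a second rounding harmless [6].

Hardness of algebraic functions is usually bounded by Liouville's argument [2, 9]. Applied to (1), it gives a bound that grows with the spread of the exponents in $A$. That dependence is removed here by showing that ties remain impossible when the small terms are discarded. Splitting a sum at large gaps between exponents is a known device, e.g., for sparse polynomials [3].

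The optimal coefficient of $p$ in (2) is not determined. The examples are verified algebraically, and no code has been run.

## 2. Floating-point computation of correctly rounded rotations

Assume $a_{21}=x+\mathrm iy\ne0$, and let

$$
a=a_{11}-a_{22},\qquad b=x^2+y^2,\qquad r=\sqrt{a^2+4b},\qquad W=rc.
$$

From $\cos2\varphi=|a|/r$ it follows that

$$
W^2=\frac{r^2+|a|r}{2},\qquad b=r^2c^2(1-c^2),\qquad |X|=\frac{|x|}{W},\qquad |Y|=\frac{|y|}{W}. \tag{3}
$$

Therefore $c$ and $|X|$ are roots of the polynomials

$$
F(m)=m^2(1-m^2)a^2-(2m^2-1)^2b=r^2(c^2-m^2)(c^2+m^2-1), \tag{4}
$$

$$
G(m)=x^4-m^2x^2r^2+m^4r^2b=(x^2-m^2W^2)(x^2-m^2W^2\tan^2\varphi), \tag{5}
$$

respectively. Statements about $Y$ follow from those about $X$ by exchanging $x$ and $y$.

Let $m$ be a midpoint, and expand $F$ and $G$ in $a_{11},a_{22},x,y$. Then $F$ has five terms, each with at most $6p+4$ bits. The fifteen terms of $G$ are $x^4$, five terms from $m^2x^2r^2$, and nine from $m^4r^2b$. Their numerical coefficients are signed powers of two, so they have at most $4p$, $6p+2$, and $8p+4$ bits, respectively. The following fact is used throughout.

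> (B) A non-zero $\tau$ with at most $L$ bits is an integer multiple of a power of two larger than $2^{-L}|\tau|$.

Listing 1 rounds $U$ correctly by testing the signs of (4) and (5). Its ingredients are standard: see [5] for sorted summation, and [4] for exact comparisons with the parameters of a real Jacobi rotation.

**Listing 1.** The correctly rounded rotation, for $a_{21}\ne0$, in pseudo-C.

```
sgn(T) { // the sign of the sum of the terms of T (at most 15)
  s = 0;
  for (each term t of T, by non-increasing magnitude)
    { if (|s| > 15*|t|) break; s += t; }
  return sign(s);
}
approximate c, X, Y with relative errors at most eps/4;
for (each non-zero approximation v) { // zeros are exact
  m = a midpoint nearest to |v|; lo, hi = its two neighbors in F_p;
  if (v approximates c) up = (2*m^2 < 1) || (sgn(F(m)) > 0);
  else up = (sgn(2*x^2 - m^2*r^2) > 0) && (sgn(G(m)) > 0); // Y: swap x, y
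  output copysign(up ? hi : lo, v);
}
```

The approximations can come from `xJAEV2` in the next wider datatype. Consecutive positive midpoints $m,m'$ differ by at least $\varepsilon\max\{m,m'\}$, so the exact magnitude rounds to `lo` or to `hi`. It differs from $m$ by Theorem 1 below.

The test for $c$ is correct by (4), since $c^2\ge1/2$. If $2x^2\le m^2r^2$, then $|X|\le m$, because $W^2\ge r^2/2$. Otherwise the second factor in (5) is positive, and $G(m)$ has the sign of $|X|-m$.

In `sgn`, the skipped terms cannot change the sign. The sum formed by adding a term $t$ is at most $16|t|$ in magnitude, so by (B) it is exact in precision $8p+8$.

## 3. Rounding analysis

Theorem 1 excludes ties. It is stated for small symmetric matrices, of which (1) turns out to be a special case. The proof uses the classical fact that no integer $4^e(8l+7)$, $e\ge0$, is a sum of three rational squares.

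**Lemma 1.** *Let $\Pi$ be a rational symmetric matrix of order at most four, with $\Pi^2=\Pi$ and $\Pi_{11}=dm^2$, where $d\in\{1,2,3,4\}$ and $m=M/2^k$ with $M$ odd. Then $k\le2$, and $k\le1$ if $d\le3$.*

*Proof.* Assume $k\ge1$. The number $dm^2-d^2m^4=\sum_{j\ge2}\Pi_{j1}^2$ is a sum of three rational squares. Write $d=2^ed'$ with $d'$ odd. Multiplication by $4^k/m^2$ shows that

$$
d(4^k-dM^2)=4^e\bigl(2^{2k-e}d'-(d'M)^2\bigr)
$$

is such a sum as well. If $2k-e\ge3$, the last factor is $7$ modulo $8$, which is impossible. Hence $2k\le e+2$. ∎

**Theorem 1.** *Let $v$ be a real unit eigenvector for a simple eigenvalue of a rational symmetric matrix $B$ of order $n\le4$. Every dyadic element of $v$ is a multiple of $1/4$, and of $1/2$ if $n\le3$. For a floating-point $A$ in (1), any dyadic value of $c$, $X$, or $Y$ lies in $\{0,\pm1/2,\pm1\}$. In particular, none of these quantities is a midpoint.*

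*Proof.* After a permutation, let $v_1=m\ne0$ be the dyadic element. Let $\lambda$ be the eigenvalue, $d\le n$ its degree over $\mathbb Q$, and $\chi$ the characteristic polynomial of $B$. The projection

$$
vv^T=\operatorname{adj}(\lambda I-B)/\chi'(\lambda) \tag{6}
$$

has elements in $\mathbb Q(\lambda)$. Its $d$ conjugates are the spectral projections of distinct eigenvalues of $B$, and each has $m^2$ in position $(1,1)$. Their sum is rational, so Lemma 1 applies to it.

For (1) with $a_{21}\neq0$, let $\lambda_1$ be the eigenvalue for the first column of $U$, and $\lambda_2$ the other one. Then $(c,X,Y)^T$ is a unit eigenvector, for $\lambda_1$, of

$$
B=\begin{bmatrix}a_{11}&x&y\\ x&a_{22}&0\\ y&0&a_{22}\end{bmatrix}.
$$

The eigenvalues $\lambda_1,\lambda_2,a_{22}$ of $B$ are distinct, since $|\lambda_1-\lambda_2|=r$ and $(\lambda_j-a_{11})(\lambda_j-a_{22})=b>0$. The first part thus applies. Finally, a midpoint in $[-1,1]$ has a denominator of at least $2^{p+1}$. ∎

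Theorem 2 makes this quantitative, uniformly in the exponents of $A$.

**Theorem 2.** *For every floating-point $A$ in (1), every midpoint $m$, and every non-zero $u\in\{X,Y\}$,*

$$
|m/c-1|\ge2^{-34p-66},\qquad |m/u-1|\ge2^{-106p-117}.
$$

*Proof.* The case $a_{21}=0$ is trivial, so let $b>0$.

*The off-diagonal elements.* It suffices to treat $u=X$ with $|m/X-1|\le1/4$.

First, no subsum of the terms of $G(m)$ that contains $x^4$ vanishes. Otherwise, division by $m^4$ would give $w^4+D_1w^2+D_2=0$ for $w=x/m$, with dyadic $D_1,D_2$. A rational root of a monic polynomial with dyadic coefficients is dyadic. The odd part of $m$ would then divide that of $x=mw$, although the former exceeds $2^p$ and the latter does not.

Now build a subsum, starting from $x^4$, together with a power of two $\gamma$ of which all included terms are integer multiples. By (B), initially $\gamma>2^{-4p}x^4$. While some remaining term exceeds $\gamma/28$ in magnitude, include it. If that term has at most $L$ bits, (B) shows that $\gamma$ has to decrease by a factor of at most $28\cdot2^L$.

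At the end, the subsum is a non-zero multiple of $\gamma$. At most 14 terms remain, and they contribute at most $\gamma/2$. Since $4p+5(6p+2)+9(8p+4)=106p+46$ and $28^{14}<2^{68}$,

$$
|G(m)|\ge\gamma/2\ge2^{-106p-115}x^4.
$$

On the other hand, (3) and (5) give

$$
\frac{|G(m)|}{x^4}=\left|1-\frac{m^2}{X^2}\right|\,\left|1-\frac{m^2}{X^2}\tan^2\varphi\right|\le\frac94\left|\frac mX-1\right|,
$$

and the second bound follows.

*The cosine.* Since $c\in[1/\sqrt2,1]$, only the midpoints $m=M/2^{p+1}\in(1/2,1)$ matter. Put

$$
P=m^2(1-m^2),\qquad S=(2m^2-1)^2,\qquad T=\max\{Pa^2,Sb\},\qquad \eta=2^{-6p-12}.
$$

It will be shown that

$$
|F(m)|=|Pa^2-Sb|\ge\eta^5T. \tag{7}
$$

This is obvious if $a=0$. For all rational $a\ne0$, $x$, and $y$, it holds that $F(m)\ne0$. Indeed, otherwise $1-m^2=Sb/(ma)^2$ would be a sum of two rational squares, while $4^{p+1}-M^2\equiv7\pmod8$.

By the symmetries of $F$, assume $|a_{22}|\le|a_{11}|$ and $|y|\le|x|$. If $a_{22}/a_{11}>1/2$, then $a\in\mathcal F_p$ by Sterbenz's lemma [11], and $(a_{11},a_{22})$ can be replaced by $(a,0)$. Thus $F(m)=Pa_{11}^2f(g,h)$, where

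$$
f(g,h)=(1-g)^2-\kappa(1+h),\qquad g=\frac{a_{22}}{a_{11}}\in\left[-1,\tfrac12\right],\quad h=\frac{y^2}{x^2}\in[0,1],\quad \kappa=\frac{Sx^2}{Pa_{11}^2}.
$$

If $\kappa\notin[1/16,8]$, one of $Pa^2$ and $Sb$ is at least twice the other, and (7) holds. Otherwise $T\le16Pa_{11}^2$, and it remains to prove $|f(g,h)|\ge16\eta^5$.

Setting $a_{22}$, $y$, or both to zero leaves $F(m)$ non-zero. By (B), a non-zero sum of terms of $F$ is, in magnitude, at least $2^{-6p-4}=256\eta$ times its smallest non-zero term. Hence

$$
|f(0,0)|\ge16\eta,\quad |f(g,0)|\ge16\eta g^2,\quad |f(0,h)|\ge16\eta h,\quad |f(g,h)|\ge16\eta\min\{g^2,h\}.
$$

Setting $g$ to zero changes $f$ by at most $3|g|$, and setting $h$ to zero changes it by at most $8h$. There are four cases.

1. If $|g|\le\eta$ and $h\le\eta$, then $|f(g,h)|\ge5\eta$.
2. If $|g|>\eta$ and $h\le\eta g^2$, then $|f(g,h)|\ge8\eta g^2>8\eta^3$.
3. If $h>\eta$ and $|g|\le\eta h$, then $|f(g,h)|\ge13\eta h>13\eta^2$.
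4. Otherwise $\min\{g^2,h\}>\eta^4$, so $|f(g,h)|>16\eta^5$.

This proves (7). Both $P$ and $S$ are at least $2^{-4p-2}$, so $r^2\le5\cdot2^{4p+2}T$. By (4), $|F(m)|\le2r^2|c-m|$. Therefore

$$
|m/c-1|\ge|c-m|\ge\eta^52^{-4p-2}/10>2^{-34p-66}.\qquad∎
$$

Consequently, any routine with relative errors $O(2^{-q})$ in precision $q$ yields the correctly rounded $U$ when it is run with $q=106p+O(1)$ and its output is rounded to $p$ bits.

Rounding to nearest is essential. For $a_{11}=1$, $a_{22}=0$, and $a_{21}=2^{-e}$, the ratio $X/2^{-e}$ tends to one from below as $e\to\infty$. No such separation thus holds for the directed roundings.

## 4. Test matrices

Theorem 3 gives the lower bound in (2). In its matrices, $a_{22}$, $x$, and $y$ cancel successive terms of the difference between $X$ and a midpoint.

**Theorem 3.** *Let $t=2^{1-p}$ for odd $p\ge9$, and $t=25\cdot2^{10-p}$ for even $p\ge24$. Then*

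$$
a_{11}=\frac{1+8t}{3},\qquad a_{22}=-8t^2(1+3t),\qquad x=4t^2(1+5t),\qquad y=4t^{5/2}(1+16t) \tag{8}
$$

*lie in $\mathcal F_p$, the number $m=12t^2(1-3t)$ is a midpoint that rounds upwards, and*

$$
0<m/X-1<2808\,t^7.
$$

*Hence $H(p)>7p-19$ for these odd $p$, and $H(p)>7p-114$ for these even $p$.*

*Proof.* Write $t=j^22^{-k}$, where $(j,k)$ is $(1,p-1)$ or $(5,p-10)$. In both cases $k$ is even and $t\le2^{-8}$. Let $K=j^42^k$, so that $K/2^p$ is $1/2$ or $625/1024$. Up to sign, the odd parts of the numbers in (8) are

$$
(2^{k-3}+j^2)/3,\qquad K(1+3t),\qquad K(1+5t),\qquad jK(1+16t)/16.
$$

The first is an integer because $k$ is even, and all are below $2^p$. The odd part of $m$ is $M=3K(1-3t)=3j^4(2^k-3j^2)$, which lies in $(2^p,2^{p+1})$. Since $M\equiv3\pmod4$, the upper neighbor of $m$ has the even significand.

Multiply $A$ by three, which does not change $U$. With $w=x/m$, it then holds that $m/X=W/w$ and

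$$
a=1+8t+24t^2+72t^3,\qquad b=144t^4(1+11t+57t^2+256t^3),
$$

$$
w=\frac{1+5t}{1-3t},\qquad \delta=w-a=\frac{216t^4}{1-3t}.
$$

Apply $1+z/2-z^2/8\le\sqrt{1+z}\le1+z/2$, with $z=4b/a^2$, to (3). Since $a\ge1$, this gives $W^2=a^2+3b-\theta b^2$ for some $\theta\in[0,1]$, and so

$$
W^2-w^2=3b-2w\delta+\delta^2-\theta b^2. \tag{9}
$$

The identity

$$
(1+11t+57t^2+256t^3)(1-3t)^2=1+5t+13t^3-1023t^4+2304t^5
$$

turns (9) into

$$
W^2-w^2=\frac{432\,t^7\,(13-915t+2304t^2)}{(1-3t)^2}-\theta b^2.
$$

For $t\le2^{-8}$, the quadratic factor in the numerator lies in $(9,13)$, and $b^2<151^2t^8<90t^7$. Thus $0<W^2/w^2-1<5616\,t^7$, which gives the bound on $m/X$. Finally, $2808<2^{12}$ and $2808\cdot25^7<2^{44}$. ∎

Suppose that $0<m/X-1<2^{-\ell}$ and $p<q<\ell$, with $q$ and $\ell$ integers. Then $X$ rounds to $m$ in precision $q$. If $m$ rounds upwards in precision $p$, the result is wrong, because $X<m$. In double precision, (8) reads

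$$
a_{11}=\frac{1+2^{-49}}3,\qquad a_{22}=-2^{-101}(1+3\cdot2^{-52}),\qquad a_{21}=2^{-102}(1+5\cdot2^{-52})+\mathrm i\,2^{-128}(1+2^{-48}).
$$

For this matrix, rounding the exact rotation twice fails for every intermediate precision from 54 to 351 bits.

For comparison, the customary heuristic treats the trailing bits of function values as random [11]. With at most $2^{256}$ inputs, it predicts no case much harder than $256+53=309$ bits.

The constant in Theorem 3 is poor for $p=24$, so a separate example is given. With $t=2^{-22}$, let

$$
a_{11}=\frac{1+6t}{5},\quad a_{22}=-\frac{6t^2(1+t)}5,\quad x=\frac{t^3(1+5t)}2,\quad y=\frac{t^2(2+7t)}5,\quad m=\frac{5t^3(1-t)}2.
$$

Up to sign, the odd parts are $419431$, $2516583$, $4194309$, $1677723$, and $20971515$. The inputs are therefore normal single precision numbers, and $m$ is a midpoint that rounds upwards. After multiplying $A$ by five,

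$$
w=\frac{1+5t}{1-t},\qquad \delta=\frac{6t^4}{1-t},\qquad b=t^4(2+7t)^2+\frac{25}{4}t^6(1+5t)^2.
$$

Then $3b-2w\delta=\frac{39}{4}t^6-\frac{81}{2}t^7+\cdots$, and (9) gives $9t^6<W^2-w^2<10t^6$. Hence $0<m/X-1<5t^6<2^{-129}$. A correctly rounded quadruple precision rotation, with its 113 bits, thus rounds to the wrong single precision value.

## 5. Matrices of higher order

For real matrices of orders three and four, Theorem 4 bounds the distance from a midpoint independently of the exponents and of the gaps between the eigenvalues. The relative distance, however, has to depend on the size of the midpoint.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $v$ be a real unit eigenvector for a simple eigenvalue of a real symmetric floating-point matrix $B$ of order $n\le4$. Then, for every $i$ and every midpoint $m\in(-1,1)$,*

$$
|v_i-m|\ge(\varepsilon|m|)^C.
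$$

*For $n\in\{3,4\}$ and each $p$, the infimum of $|m/v_i-1|$ over such $B$, $m$, and $v_i\ne0$ is zero.*

*Proof.* Let $i=1$ and $|m|=M/2^k$ with $M$ odd, so $k>p\ge3$. Since $2^k<2/(\varepsilon|m|)$, it suffices to show that $|v_1^2-m^2|\ge2^{-O(k)}$.

*Reduction to two polynomials.* For all large $l$, the matrix $B+2^{-l}\operatorname{diag}(1,\dots,n)$ has a simple spectrum, and one of its eigenvectors tends to $v$ as $l\to\infty$. It is therefore enough to treat matrices $B=\sum_{\nu=1}^{11}z_\nu E_\nu$ with a simple spectrum, where $z_\nu\in\mathcal F_p$ and the $E_\nu$ are fixed symmetric integer matrices.

Let $P_j$ be the spectral projection for the eigenvalue $\lambda_j$, and let $\chi_1$ be the characteristic polynomial of $B$ without its first row and column. Define

$$
D=\prod_j\chi'(\lambda_j),\qquad R=\prod_j\bigl(4^k\chi_1(\lambda_j)-M^2\chi'(\lambda_j)\bigr).
$$

By (6),

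$$
R/D=4^{kn}\prod_j\bigl((P_j)_{11}-m^2\bigr). \tag{10}
$$

Being symmetric in the $\lambda_j$, both $D$ and $R$ are integer polynomials in the $z_\nu$, of degree at most 12. In each, the magnitudes of the coefficients sum to at most $2^{8k+k_0}$, with an absolute integer $k_0\ge0$.

*Reduction to one parameter.* Write $z_\nu=s_\nu2^{e_\nu}$ with integers $|s_\nu|<2^p$, and let $N_0=(48^{11})!\,(40k+2k_0+2)$. By Dirichlet's theorem on simultaneous approximation, there is a positive integer $q\le48^{11}$ such that every $qe_\nu/N_0$ is within $1/48$ of an integer. Put $N=N_0/q$. Then $e_\nu=-Nf_\nu+g_\nu$, with integers $f_\nu,g_\nu$ and $|g_\nu|\le N/48$. The matrix

$$
B(t)=\sum_\nu s_\nu\,2^{g_\nu+\lfloor N/48\rfloor}\,t^{f_\nu-\min_\mu f_\mu}E_\nu
$$

has elements in $\mathbb Z[t]$, and at $t_0=2^{-N}$ it is a positive multiple of $B$. In the associated $D(t),R(t)\in\mathbb Z[t]$, the magnitudes of the coefficients sum to at most

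$$
2^{8k+k_0}\,2^{12(p+N/24)}\le2^{N-1}.
$$

If a non-zero integer polynomial with this property vanishes to order $\omega$ at zero, its magnitude at $t_0$ lies between $t_0^\omega/2$ and $2^{N-1}t_0^\omega$.

*The orders of vanishing are equal.* By Rellich's theorem [8, Sect. II.6], near $t=0$ the symmetric matrix $B(t)$ has analytic eigenvalues $\lambda_j(t)$ and analytic, mutually orthogonal rank-one eigenprojections $P_j(t)$. The power series $\lambda_j(t)$ are distinct, since $D(t_0)\ne0$.

An automorphism of $\mathbb C$, applied to the coefficients of power series, fixes $B(t)$. It therefore permutes the $\lambda_j(t)$ and, by (6), the $P_j(t)$. It preserves the set $J=\{j:(P_j(0))_{11}=m^2\}$, because $m$ is rational. So the orthogonal projection $\sum_{j\in J}P_j(0)$ is fixed by all automorphisms of $\mathbb C$, and is rational. Since $k>2$, Lemma 1 forces $J$ to be empty. By (10), $R(t)/D(t)$ has a finite non-zero limit at zero.

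It follows that $|R(t_0)/D(t_0)|\ge2^{-N}$. Each factor of the product in (10) has magnitude at most one, so $|v_1^2-m^2|\ge2^{-N-8k}$, where $N\le N_0=O(k)$.

*The second claim.* Let $s=2^{p-1}+1$, let $\delta\to0$ through powers of two, and take

$$
B=\begin{bmatrix}1&3\delta&0\\ 3\delta&0&s\delta\\ 0&s\delta&0\end{bmatrix}.
$$

The number $m=3s\delta^2$ is a midpoint. For the simple eigenvalue $\lambda\to1$, choose $v$ with $v_1\to1$. Then $v_3/m=v_1/(\lambda^2-s^2\delta^2)\to1$. For $n=4$, append a zero row and column. ∎

The constant $C$ obtained in this way is enormous, and the bound is of qualitative interest only. Theorem 5 shows that the restrictions on the order in Theorem 1 cannot be relaxed.

**Theorem 5.** *For every $p\ge3$ there are real symmetric floating-point matrices of every order $n\ge5$, and Hermitian ones of every order $n\ge3$, with the following property. A unit eigenvector for a simple eigenvalue, with a positive first element, has a midpoint among the real and imaginary parts of its elements.*

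*Proof.* Only the smallest orders have to be treated, since diagonal elements different from the eigenvalue can be appended. Let $Q=2^{p+1}$. Every even integer of magnitude at most $Q$ lies in $\mathcal F_p$.

*The real case.* Since $2Q-2\equiv6\pmod8$, Legendre's three-square theorem gives $2Q-2=z_1^2+z_2^2+z_3^2$ in integers, with $z_1$ odd. Put

$$
B=\begin{bmatrix}2&-z_1&-z_2&-z_3&0\\ -z_1&Q-2&0&0&z_1\\ -z_2&0&Q&0&-z_2\\ -z_3&0&0&Q&-z_3\\ 0&z_1&-z_2&-z_3&2(Q-1-z_1^2)\end{bmatrix},\qquad
v=\frac1Q\begin{bmatrix}Q-1\\ z_1\\ z_2\\ z_3\\ 1\end{bmatrix}.
$$

All elements of $B$ are in $\mathcal F_p$, because $|z_j|<2^p$, and $Q-1-z_1^2$ is even and below $Q$ in magnitude. Direct computation gives $Bv=0$ and $\|v\|_2=1$. The leading principal minor of order four equals $2Q(Q-2-z_1^2)\ne0$, so zero is a simple eigenvalue. The element $v_1$ is a midpoint.

*The complex case.* There are odd $M,N>0$ with $3M^2+5N^2=2Q^2$. For $Q=2$, take $M=N=1$. To double $Q$, choose the sign of $N$ so that $M-N\equiv2\pmod4$, and pass to the odd numbers $|M-5N|/2$ and $|3M+N|/2$.

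With $\zeta=(1+2\mathrm i)N$, let

$$
v=\frac1{2Q}\begin{bmatrix}2M\\ -M+\zeta\\ -M-\zeta\end{bmatrix},\qquad e=\begin{bmatrix}1\\1\\1\end{bmatrix},\qquad w=\begin{bmatrix}\bar\zeta\\ -M\\ M\end{bmatrix}.
$$

Then $\|v\|_2=1$ and $e^*v=w^*v=0$, and $e,w$ are linearly independent. For real $\lambda,\gamma$ and complex $\omega\ne0$, put

$$
B=\lambda I+\gamma ee^*+\omega we^*+\bar\omega ew^*.
$$

The matrix $B-\lambda I$ has rank two and annihilates $v$, so $\lambda$ is a simple eigenvalue. Both $M$ and $N$ are below $Q$, and exactly one of them exceeds $Q/2$.

If $M>Q/2$, then $v_1=M/Q$ is a midpoint. The choice $(\lambda,\gamma,\omega)=(1+N,1-N,1)$ gives the floating-point matrix with the upper triangle

$$
\begin{bmatrix}2(1+N)&1-M-2\mathrm iN&1+M-2\mathrm iN\\ &2(1-M)&1-N\\ &&2(1+M)\end{bmatrix}.
$$

If $N>Q/2$, then $\Im v_2=N/Q$ is a midpoint. The choice $(\lambda,\gamma,\omega)=(2,2,\mathrm i)$ gives the upper triangle

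$$
\begin{bmatrix}4(1+N)&2(1+N)+\mathrm i(N+M)&2(1+N)+\mathrm i(N-M)\\ &4&2-2\mathrm iM\\ &&4\end{bmatrix}.
$$

This is a floating-point matrix as well, since $5(Q-M)^2-5N^2=(Q-2M)(3Q-4M)>0$ implies $M+N<Q$. ∎

The diagonalization of a pivot submatrix of order two, as used in the Jacobi methods of [10, 12], can thus be correctly rounded by raising the precision by a constant factor alone. For the eigenvectors of larger pivot blocks, no relative error bound that depends only on $p$ can guarantee this.
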